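# A Short Proof of Sample-Efficient Imitation from Observation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Sun, Vemula, Boots and Bagnell (2019), which bounds the sample complexity of Forward Adversarial Imitation Learning (FAIL), an algorithm for imitating an expert whose actions are hidden. We give a short, self-contained proof that uses no performance difference lemma, no min-max solutions and no averaged iterates. It compares each learned policy directly with the expert's and evaluates the cost once, at the last step. The shorter argument also gives a stronger bound, with error linear in the horizon instead of quadratic.

## 1 Introduction

Imitation learning is usually reduced to supervised learning, with the expert's actions as labels (Ross & Bagnell, 2010; Ross et al., 2011). This reduction is unavailable when the demonstrations contain only observations. For that setting, Sun et al. (2019) introduced FAIL, which learns one policy per time step by playing a game against a class of discriminators.

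Their main result (Theorem 3.3 of their paper) concerns horizon $H$, $K$ actions, and finite realizable classes $\Pi$ of policies and $\mathcal F$ of discriminators. It states that with $\Theta(K/\epsilon^2)$ rounds per game and $\tilde O(HK\epsilon^{-2}\log(|\Pi||\mathcal F|/\delta))$ trajectories, the learned policy satisfies

$$J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)\le H^2\epsilon'_{\rm be}+H^2\epsilon$$

with probability at least $1-\delta$. Here $J$ is the expected cost, $\boldsymbol\pi^\star$ is the expert, and $\epsilon'_{\rm be}$ is an averaged inherent Bellman error.

The original proof first relates the averaged iterate of each game to an empirical min-max solution, and that solution to a population one. It then bounds the distance between the learner's and the expert's observation distributions by a recursion. Finally it expands the cost gap by the performance difference lemma (Kakade & Langford, 2002) and estimates each of the $H$ terms with a second Bellman approximation.

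In this work we keep the recursion and remove the machinery on both sides of it, using two observations. (1) *The games need no equilibrium analysis.* It is enough to do nearly as well as the expert's own decision rule, and this follows by completing a square. (2) *The cost is already a discriminator.* It is the expert's value function at time $H$, so the last step of the recursion is the theorem.

The result is the bound $(H-1)(2\epsilon'_{\rm be}+\epsilon)$, which implies the one above, including its constants. We obtain it for the iterate that FAIL returns and with the stated $\Theta(K/\epsilon^2)$ rounds, whereas the original argument uses $\Theta(K^2/\epsilon^2)$. The entire proof is in Appendices A and B.

## 2 Preliminaries

We use the model of Sun et al. (2019). It has discrete observation spaces $\mathcal X_1,\dots,\mathcal X_H$ with $H\ge2$, a set $\mathcal A$ of $K$ actions, an initial distribution $\rho$, and transition probabilities $P(\cdot|x,a)$. A cost $c:\mathcal X_H\to[0,1]$ is paid at the last step.

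A policy $\boldsymbol\pi=(\pi_1,\dots,\pi_{H-1})$ draws its action at time $h$ from $\pi_h(\cdot|x_h)$. It induces a distribution $\mu_h^{\boldsymbol\pi}$ on $\mathcal X_h$, which depends only on $\pi_1,\dots,\pi_{h-1}$. The expert $\boldsymbol\pi^\star$ induces $\mu_h^\star$. The learner can run episodes from $\rho$, and it sees the observations of $n'$ independent expert trajectories.

**Notation.** We write $\mu[f]=\sum_x\mu(x)f(x)$, also for signed $\mu$, so that $J(\boldsymbol\pi)=\mu_H^{\boldsymbol\pi}[c]$. For a one-step policy $\pi$ at time $h$ and a function $f$ on $\mathcal X_{h+1}$, let

$$(\Gamma^\pi f)(x)=\mathbb E_{a\sim\pi(\cdot|x),\;x'\sim P(\cdot|x,a)}f(x'),\qquad \Gamma_h=\Gamma^{\pi_h^\star}.$$

By the Markov property,

$$\mu_{h+1}^{\boldsymbol\pi}[f]=\mu_h^{\boldsymbol\pi}[\Gamma^{\pi_h}f],\qquad \mu_{h+1}^\star[f]=\mu_h^\star[\Gamma_hf].\tag{1}$$

The expert's value functions are $V_H^\star=c$ and $V_h^\star=\Gamma_hV_{h+1}^\star$.

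### 2.1 Assumptions

At each time $h$ the learner has a policy class $\Pi_h$ and a class $\mathcal F_h$ of discriminators $f:\mathcal X_h\to[-1,1]$. The normalization $|f|\le1$ is the one used in Appendix A of Sun et al. (2019), and the following assumption is theirs.

**Assumption 1 (Realizability).** *For every $h$, the classes $\Pi_h$ and $\mathcal F_h$ are finite, $\mathcal F_h=-\mathcal F_h$, $\pi_h^\star\in\Pi_h$ and $V_h^\star\in\mathcal F_h$.*

Put $|\Pi|=\max_h|\Pi_h|$ and $|\mathcal F|=\max_h|\mathcal F_h|$. Let $\overline\Pi_h$ be the convex hull of $\Pi_h$. A policy in $\overline\Pi_h$ is executed by drawing a member of $\Pi_h$ according to the mixing weights.

## 3 Algorithm

We recall FAIL, first for a single time step and then over the whole horizon.

### 3.1 The One-Step Min-Max Game

At time $h$ the learner holds transitions $(x_i,a_i,x_i')_{i\le n}$ with uniformly random actions, together with the expert's observations $(\tilde x_j)_{j\le n'}$ at time $h+1$. Define

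$$u(\pi,f)=\frac1n\sum_{i=1}^nK\pi(a_i|x_i)f(x_i')-\frac1{n'}\sum_{j=1}^{n'}f(\tilde x_j),\qquad \hat d(\pi)=\max_{f\in\mathcal F_{h+1}}u(\pi,f).$$

Thus $\hat d(\pi)$ estimates an integral probability metric (Müller, 1997) between the next observation under $\pi$ and the expert's. To make it small, the policy player runs Follow-the-Regularized-Leader (FTRL) and the discriminator best-responds.

> **Algorithm 1 (Min-Max Game).** For $t=1,\dots,T$:
>
> 1. Choose $\pi^t\in\overline\Pi_h$ minimizing $L_t(\pi)=\phi(\pi)+\sum_{s<t}u(\pi,f^s)$.
> 2. Choose $f^t\in\mathcal F_{h+1}$ maximizing $u(\pi^t,f)$.
>
> Return an iterate $\hat\pi\in\{\pi^1,\dots,\pi^T\}$ with the smallest value of $\hat d$.

Two details must be fixed to make the original description precise. First, Sun et al. leave the convex regularizer $\phi$ unspecified. We take a multiple of the square of the empirical seminorm used in their analysis:

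$$\phi(\pi)=\frac{\|\pi\|^2}{2\alpha},\qquad \|\pi\|^2=\frac1n\sum_{i=1}^n\big(K\pi(a_i|x_i)\big)^2,\qquad\alpha>0.\tag{2}$$

Second, they write the minimization over $\Pi_h$, but the regret bound they invoke requires a convex domain, and the policy they analyze is a mixture. We therefore minimize over $\overline\Pi_h$. Section 4.2 treats minimization over $\Pi_h$ itself.

We need only one fact about the game, and it is deterministic.

**Lemma 1 (Comparison with a Fixed Policy).** *For any data and every $\pi\in\overline\Pi_h$,*

$$\hat d(\hat\pi)\le\hat d(\pi)+\frac\alpha2+\frac{\|\pi\|^2}{2\alpha T}.$$

The proof is in Appendix A. Each round raises the minimum of $L_t$ by at least $\hat d(\hat\pi)-\alpha/2$, while its value at $\pi$ rises by at most $\hat d(\pi)$.

### 3.2 Forward Training

FAIL chains these games in the forward training scheme of Ross & Bagnell (2010).

> **Algorithm 2 (FAIL).** For $h=1,\dots,H-1$:
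>
> 1. Run $n$ fresh episodes. In episode $i$, follow $\pi_1,\dots,\pi_{h-1}$ to reach $x_i\in\mathcal X_h$, take a uniform action $a_i$, and observe $x_i'$.
> 2. Run Algorithm 1 on these transitions and the expert's observations at time $h+1$. Call its output $\pi_h$.
>
> Return $\boldsymbol\pi=(\pi_1,\dots,\pi_{H-1})$.

### 3.3 Analysis of Algorithm 2

For the output $\boldsymbol\pi$, Sun et al. define the average inherent Bellman error

$$\epsilon'_{\rm be}=\max_{h<H}\;\max_{g\in\mathcal F_{h+1}}\;\min_{f\in\mathcal F_h}\;\frac{\mu_h^{\boldsymbol\pi}+\mu_h^\star}{2}\big[\,|f-\Gamma_hg|\,\big].$$

It measures how far the discriminator classes are from being closed under the expert's Bellman operator.

**Theorem 2 (Sample Complexity of FAIL).** *Suppose Assumption 1 holds. Let $\epsilon,\delta\in(0,1]$ and $\ell=\log(6H|\Pi||\mathcal F|/\delta)$. Run Algorithm 2 with*

$$\alpha=\frac\epsilon5,\qquad T\ge\frac{50K}{\epsilon^2},\qquad n\ge\frac{100K\ell}{\epsilon^2},\qquad n'\ge\frac{100\ell}{\epsilon^2}.$$

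*It uses $(H-1)n+n'$ trajectories, and with probability at least $1-\delta$,*

$$J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)\le(H-1)(2\epsilon'_{\rm be}+\epsilon)\le H^2\epsilon'_{\rm be}+H^2\epsilon.$$

The proof is in Appendix B. Taking $T=\lceil50K/\epsilon^2\rceil$ and $n=n'=\lceil100K\ell/\epsilon^2\rceil$ gives the theorem of Sun et al. with all of its stated parameters. The first inequality says more. When $\epsilon'_{\rm be}=0$, an excess cost of $\gamma\in(0,1]$ is reached with $O(H^3K\ell/\gamma^2)$ trajectories, compared with $O(H^5K\ell/\gamma^2)$ from the quadratic bound.

## 4 Case Study

We cover two other readings of the original theorem. Neither is needed for the proof of Theorem 2.

### 4.1 Costs at Every Step

A footnote in Appendix C of Sun et al. (2019) notes that their argument allows a cost $c_h(x_h)$ at every step. Then $J(\boldsymbol\pi)=\sum_h\mu_h^{\boldsymbol\pi}[c_h]$, $V_H^\star=c_H$ and $V_h^\star=c_h+\Gamma_hV_{h+1}^\star$. The bound that their argument gives is $O(H^2\epsilon'_{\rm be})+O(H^2\epsilon)$, and we recover it as well.

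**Corollary 3 (Costs at Every Step).** *In this model, under the hypotheses of Theorem 2, with probability at least $1-\delta$,*

$$J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)\le H^2(2\epsilon'_{\rm be}+\epsilon).$$

The proof, in Appendix C, takes one further inequality.

### 4.2 Policy Classes Without Mixtures

**Proposition 4 (Minimizing over the Finite Class).** *Replace $\overline\Pi_h$ by $\Pi_h$ in Algorithm 1.*

1. *With the convex regularizer $\phi=\hat d$, Theorem 2 and Corollary 3 remain true.*
2. *With the regularizer (2), they fail. There is an instance satisfying Assumption 1, with $H=2$ and $\epsilon'_{\rm be}=0$, on which $J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)=1/2$ for all $\alpha$ and $T$, with probability at least $1/3-o(1)$ as $n\to\infty$.*

The proof is in Appendix D. Part 1 gives the theorem with outputs in $\Pi_h$, at the price of solving the whole game in one minimization. Part 2 shows that the convex hull is necessary when the regularizer is the quadratic one.

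## 5 Discussion on Related Work

The closest work is Sun et al. (2019). The algorithm, the use of a Bernstein-type bound for the importance weights, and the recursion (6)–(7) below are theirs, and we prove everything we use. Our contribution is the shorter route through these ingredients. We end the proof at the recursion, and we replace the min-max analysis by one comparison with the expert. We also note that $\|\pi_h^\star\|^2\le2K$ with high probability, which is what yields $T=O(K/\epsilon^2)$.

The tools are classical. Playing a no-regret learner against best responses is due to Freund & Schapire (1999). Tracking the minimum of the regularized objective, as in Lemma 1, is the primal-dual analysis of FTRL (Shalev-Shwartz & Singer, 2007; Nesterov, 2009); see also the Strong FTRL Lemma of McMahan (2017). That a discriminator class containing the cost controls the cost gap is the principle behind apprenticeship learning (Abbeel & Ng, 2004). It also appears as reward-moment matching in Swamy et al. (2021), and in the model-based observation-only method of Kidambi et al. (2021). Assumption 1 supplies this property at time $H$, the only time at which a cost is paid.

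Later analyses of FAIL and its relatives address different statements. Arora et al. (2020) study a variant that resets to expert states and obtain a bound of order $H^2$ for per-step costs. Song et al. (2024) use FAIL to match offline state distributions and pass the resulting closeness guarantee to a policy search phase. Viano et al. (2026) solve one game per time step with queries for expert actions, starting from the performance difference lemma. We are not aware of an earlier statement of the linear bound in Theorem 2.

## 6 Conclusion and Future Work

The guarantee for FAIL follows from a tail bound, a completed square and a one-step recursion. For the terminal costs of the original model, this argument also saves a factor of $H$ in the error. We have not determined whether the factor $H^2$ in Corollary 3 is necessary for FAIL.

## A Proof of Lemma 1

Let $m_t=\min_{\overline\Pi_h}L_t$ for $1\le t\le T+1$. Fix $t\le T$ and $\pi\in\overline\Pi_h$, and put $r=\|\pi-\pi^t\|$. Since $u$ is affine in the policy, there is a number $b$ with

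$$L_t\big(\pi^t+\theta(\pi-\pi^t)\big)=m_t+b\theta+\frac{r^2}{2\alpha}\theta^2\qquad(0\le\theta\le1).$$

This is smallest at $\theta=0$, so $b\ge0$, and hence $L_t(\pi)\ge m_t+r^2/(2\alpha)$. By Cauchy–Schwarz and $|f^t|\le1$,

$$u(\pi,f^t)\ge u(\pi^t,f^t)-r=\hat d(\pi^t)-r\ge\hat d(\hat\pi)-r.$$

Add the two bounds, use $r^2/(2\alpha)-r\ge-\alpha/2$, and minimize over $\pi$. This gives

$$m_{t+1}\ge m_t+\hat d(\hat\pi)-\alpha/2.$$

Since $m_1\ge0$, every $\pi\in\overline\Pi_h$ satisfies

$$T\big(\hat d(\hat\pi)-\alpha/2\big)\le m_{T+1}\le L_{T+1}(\pi)\le\phi(\pi)+T\hat d(\pi).$$

Dividing by $T$ proves the lemma. ∎

## B Proof of Theorem 2

We first prove the form of Bernstein's inequality that we need.

**Lemma 5 (Tail Bound).** *Let $\bar Z$ be the mean of $m$ independent copies of $Z$, where $|Z|\le B$ and $\mathbb E|Z|\le1$. For $\alpha\in(0,1]$,*

$$\Pr\big(|\bar Z-\mathbb EZ|>\alpha\big)\le2e^{-m\alpha^2/(4B)}.$$

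*Proof.* Let $\lambda=\alpha/(2B)$. We have $\mathbb EZ^2\le B$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+\lambda^2B}$. Markov's inequality for $e^{\lambda m\bar Z}$ bounds the upper tail by $e^{-m(\lambda\alpha-\lambda^2B)}=e^{-m\alpha^2/(4B)}$. The same argument applies to $-Z$. ∎

*Proof of Theorem 2.* Write $\mu_h=\mu_h^{\boldsymbol\pi}$, where $\boldsymbol\pi$ is the output.

**Sampling.** We claim that with probability at least $1-\delta$, at every stage $h<H$,

$$\Big|\frac1n\sum_iK\pi(a_i|x_i)f(x_i')-\mu_h[\Gamma^\pi f]\Big|\le\alpha\qquad\text{for all }\pi\in\Pi_h,\ f\in\mathcal F_{h+1}\cup\{1\},\tag{3}$$

$$\Big|\frac1{n'}\sum_jf(\tilde x_j)-\mu_{h+1}^\star[f]\Big|\le\alpha\qquad\text{for all }f\in\mathcal F_{h+1}.\tag{4}$$

For (3), condition on the expert's data and on the earlier stages. This fixes $\mu_h$, and the $n$ transitions are i.i.d. with $x_i\sim\mu_h$. The variable $Z=K\pi(a|x)f(x')$ has mean $\mu_h[\Gamma^\pi f]$. It satisfies $|Z|\le K$ and $\mathbb E|Z|\le\mathbb E[K\pi(a|x)]=1$, so Lemma 5 applies with $B=K$. For (4), apply Lemma 5 with $B=1$ and no conditioning. There are at most $3H|\Pi||\mathcal F|$ inequalities, and each fails with probability at most $2e^{-\ell}$. A union bound proves the claim.

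From now on assume (3) and (4). By linearity, (3) extends to all $\pi\in\overline\Pi_h$. At stage $h$, the function $\hat d$ is therefore within $2\alpha$, on all of $\overline\Pi_h$, of

$$d(\pi)=\max_{g\in\mathcal F_{h+1}}\big(\mu_h[\Gamma^\pi g]-\mu_{h+1}^\star[g]\big).$$

**Comparison with the expert.** Taking $f=1$ in (3) gives

$$\|\pi_h^\star\|^2\le K\cdot\frac1n\sum_iK\pi_h^\star(a_i|x_i)\le2K.$$

Since $T\ge2K/\alpha^2$, Lemma 1 yields $\hat d(\pi_h)\le\hat d(\pi_h^\star)+\alpha$. Hence

$$d(\pi_h)\le d(\pi_h^\star)+5\alpha=d(\pi_h^\star)+\epsilon.\tag{5}$$

**Recursion.** Let $\Delta_h=\max_{f\in\mathcal F_h}(\mu_h-\mu_h^\star)[f]$. By (1),

$$d(\pi_h)=\Delta_{h+1},\qquad d(\pi_h^\star)=\max_{g\in\mathcal F_{h+1}}(\mu_h-\mu_h^\star)[\Gamma_hg].$$

Given $g\in\mathcal F_{h+1}$, choose $f\in\mathcal F_h$ attaining the minimum in the definition of $\epsilon'_{\rm be}$. Then

$$(\mu_h-\mu_h^\star)[\Gamma_hg]\le(\mu_h-\mu_h^\star)[f]+(\mu_h+\mu_h^\star)\big[|\Gamma_hg-f|\big]\le\Delta_h+2\epsilon'_{\rm be}.\tag{6}$$

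So (5) gives $\Delta_{h+1}\le\Delta_h+2\epsilon'_{\rm be}+\epsilon$. Since $\mu_1=\mu_1^\star=\rho$, we have $\Delta_1=0$, and therefore

$$\Delta_h\le(h-1)(2\epsilon'_{\rm be}+\epsilon)\qquad(1\le h\le H).\tag{7}$$

Finally, $c=V_H^\star\in\mathcal F_H$, so

$$J(\boldsymbol\pi)-J(\boldsymbol\pi^\star)=(\mu_H-\mu_H^\star)[c]\le\Delta_H\le(H-1)(2\epsilon'_{\rm be}+\epsilon).$$

The second inequality of the theorem follows from $2(H-1)\le H^2$. ∎

## C Proof of Corollary 3

The derivation of (6) and (7) did not involve the costs. For $h<H$ we have $c_h=V_h^\star+\Gamma_h(-V_{h+1}^\star)$, where $V_h^\star\in\mathcal F_h$ and $-V_{h+1}^\star\in\mathcal F_{h+1}$. Thus

$$(\mu_h-\mu_h^\star)[c_h]\le2\Delta_h+2\epsilon'_{\rm be}\le(2h-1)(2\epsilon'_{\rm be}+\epsilon).$$

The last bound also holds for $h=H$, because $c_H\in\mathcal F_H$. Sum over $h$, using $\sum_{h=1}^H(2h-1)=H^2$. ∎

## D Proof of Proposition 4

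**Part 1.** The function $\hat d$ is convex, being a maximum of affine functions. With $\phi=\hat d$, the first iterate minimizes $\hat d$ over $\Pi_h$, so the output satisfies $\hat d(\pi_h)\le\hat d(\pi_h^\star)$. This replaces the only use of Lemma 1 in Appendix B, and the rest is unchanged.

**Part 2.** Take a single initial observation and $\mathcal A=\mathcal X_2=\{-1,0,1\}$, where action $a$ leads to observation $a$. Let $\Pi_1$ consist of the three deterministic policies, which we identify with their actions. The expert plays $0$. Set

$$c(x)=|x|/2,\qquad g(x)=x,\qquad\mathcal F_1=\{0\},\qquad\mathcal F_2=\{\pm c,\pm g\}.$$

Every $f\in\mathcal F_2$ has $\Gamma_1f=f(0)=0$, so Assumption 1 holds and $\epsilon'_{\rm be}=0$.

Let $p_a$ be the empirical frequency of action $a$. Then $u(a,f)=3p_af(a)$ and $\phi(a)=9p_a/(2\alpha)$. Consider the event that $p_0>p_1>0$ and $p_0>p_{-1}>0$. Ties and zero frequencies have vanishing probability as $n\to\infty$, so by symmetry this event has probability tending to $1/3$.

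On this event, suppose inductively that $f^s\in\{\pm g\}$ for all $s<t$. Then $L_t(a)=\phi(a)+3kap_a$ for some integer $k$. One of $a=\pm1$ has $ka\le0$, and for it $L_t(a)\le\phi(a)<\phi(0)=L_t(0)$. Hence $\pi^t\in\{\pm1\}$, and its unique best response is $g$ or $-g$, which continues the induction. Every iterate therefore has cost $1/2$, while the expert has cost $0$. ∎
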